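# Tight Bounds for a One-Parameter Production-Transportation Problem with Fixed Numbers of Factories and Warehouses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a production-transportation problem with $m$ sources and $n$ terminals, in which the outputs of $p\ge2$ factories are affine functions of one decision variable and the other sources are warehouses with fixed supplies. For fixed $m$, we show that the minimum transportation cost has $O(n^\kappa)$ affine pieces, where $\kappa=p-1+\lfloor (m-p)/2\rfloor$. This order is attained in the worst case whenever one factory's output moves against those of all the others, in any fixed integral proportions. For a concave production cost given by an oracle, a global minimum can then be found in $O(n^\kappa\log n)$ arithmetic operations and $O(n^\kappa)$ evaluations. No deterministic algorithm can lower the worst-case order of the number of evaluations.

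**Key words:** Global optimization, production-transportation problem, parametric network flow, break points, strongly polynomial algorithm.

## 1. Introduction

Suppose a firm serves $n$ terminals from $p$ factories and $m-p$ warehouses, and plans to move part of its production from some factories to others. The share that each factory gives up or takes over has been agreed on, so that only the size $y$ of the move remains to be chosen. The firm wishes to minimize the sum of a concave production cost and a linear transportation cost. The minimum transportation cost is a convex piecewise affine function $f(y)$, and any of its break points can be the global minimizer. The difficulty of the problem therefore depends on how many affine pieces $f$ has.

With two factories the shares are forced, since one must produce what the other gives up. Kuno and Utsunomiya [9] solved this case in pseudo-polynomial time by tracing $f$ along shortest augmenting paths. Their algorithm improves on that of Klinz and Tuy [8] for flows with one concave arc. For a fixed number of factories and no warehouses, Tuy *et al.* [13, 14] gave strongly polynomial algorithms.

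When $m$ is allowed to grow, Zadeh's networks [15] give exponentially many pieces (see also [12]). In the versions of [4, 5], two additional nodes double the number of augmentations. When $m$ is fixed, the number of pieces is at most $\binom{m+n-2}{m-1}=O(n^{m-1})$, which is the bound of Balinski and Russakoff [2] on the number of vertices of the whole dual polyhedron. We know of no sharper published bound for general $p$ and $m$. Bounds for other parametric problems can be found in [10, 11].

In this paper, we ask how much a factory and how much a warehouse contribute to the number of pieces. We prove that, for fixed $m\ge p\ge2$, the largest possible number is $\Theta(n^\kappa)$, where

$$\kappa=p-1+\left\lfloor \frac{m-p}{2}\right\rfloor. \tag{1.1}$$

Thus each additional factory costs a factor $n$, although it adds no decision variable, while it takes two warehouses to do the same. The exponent is $\lfloor m/2\rfloor$ in the setting of [9] and $\lceil m/2\rceil$ for three factories. Without warehouses it is $m-1$, so a single line of supply vectors can visit a constant fraction of all dual vertices.

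In Section 2, we formulate the problem and relate its complexity to the pieces of $f$. Section 3 proves the upper bound by encoding every piece in two ways, one of which must be short. Section 4 gives the algorithm and an example. In Section 5, we construct instances attaining the bound. Section 6 contains some concluding remarks.

## 2. Reduction to Counting Affine Pieces

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$ index the sources and the terminals. Source $i$ supplies $s_i(y)=a_i+v_iy$ units, and terminal $j$ demands $b_j$ units. We call source $i$ a *factory* if $v_i\neq0$ and a *warehouse* otherwise. The vector $\mathbf v$ is the *direction* of the problem, and $p\ge2$ is the number of factories. The problem is

$$
(\mathrm{TP})\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i\in M}\sum_{j\in N}c_{ij}x_{ij}+g(y)\\
\text{subject to}&\displaystyle\sum_{j\in N}x_{ij}=a_i+v_iy,\quad i\in M\\
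&\displaystyle\sum_{i\in M}x_{ij}=b_j,\quad j\in N\\
&\mathbf x\ge\mathbf 0,\quad \ell\le y\le u,
\end{array}\right.
$$

where $g:[\ell,u]\to\mathbb R$ is concave and is available through an evaluation oracle.

We write $v(S)=\sum_{i\in S}v_i$, and similarly for other vectors. In particular, $s(S;y)=a(S)+v(S)y$. We assume that all constants are integers and that

$$b_j>0,\qquad \ell<u,\qquad v(M)=0,\qquad a(M)=b(N),\qquad \mathbf s(y)\ge\mathbf 0\ \text{ on }[\ell,u].$$

The problem of [9] has direction $(1,-1,0,\dots,0)$.

Fixing $y$ and dropping $g$ leaves a Hitchcock problem (TP($y$)), whose optimal value we denote by $f(y)$. By linear programming duality,

$$f(y)=\max_{\pi\in\mathbb R^M}\Big\{\langle \mathbf s(y),\pi\rangle-\sum_{j\in N}b_j\max_{i\in M}(\pi_i-c_{ij})\Big\}. \tag{2.1}$$

We call $\pi$ a *potential*. An arc $(i,j)$ is *tight* for $\pi$ if $i$ maximizes $\pi_i-c_{ij}$. A feasible $\mathbf x$ and a potential $\pi$ are both optimal exactly when $\mathbf x$ uses only tight arcs. In that case $\langle\mathbf v,\pi\rangle$ is a subgradient of $f$ at $y$.

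The function $f$ is convex and piecewise affine. Its *pieces* are the maximal intervals on which it is affine.

**PROPOSITION 2.1.** *Suppose $f$ has $q$ pieces. Then $q+1$ evaluations of $g$ suffice to solve* (TP). *Every deterministic algorithm that is correct for all concave $g$ makes at least $q$ evaluations for some $g$.*

*Proof.* Let $y_0<\dots<y_q$ be the end points of the pieces. Since $f+g$ is concave on each piece, one of these points is a global minimizer.

For the second assertion, choose for each $k$ an affine function $\lambda_k$ that equals $f$ at $y_k$ and is smaller elsewhere on $[\ell,u]$. For small $\theta>0$, the sets $I_k=\{y\mid\lambda_k(y)+\theta>f(y)\}$ are pairwise disjoint. The function $g_k=-\max\{f,\lambda_k+\theta\}$ is concave and equals $-f$ outside $I_k$. Moreover, $y_k$ is the only minimizer of $f+g_k$.

An algorithm making fewer than $q$ evaluations on $g=-f$ misses two sets $I_h$ and $I_k$. It returns the same point for $g_h$ and $g_k$, and is wrong for one of them. □

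We denote by $q(\mathbf v,n)$ the largest number of pieces among instances with direction $\mathbf v$ and at most $n$ terminals.

## 3. An Upper Bound on the Number of Pieces

We first remove degeneracy, and then show that the optimal potentials of any two pieces obey a maximum principle. The bound will follow from this principle by a combinatorial argument on trees.

### 3.1. Removal of degeneracy

Let $V=\sum_i|v_i|$ and $0<\epsilon\le1/(n+V+2)$. The *perturbed problem* has the data

$$\tilde a_i=a_i+\epsilon^i,\qquad \tilde b_n=b_n+\sum_{i\in M}\epsilon^i,\qquad \tilde c_{ij}=c_{ij}+j\epsilon^i, \tag{3.1}$$

and $\tilde b_j=b_j$ for $j<n$. We denote its supplies by $\tilde{\mathbf s}$ and its optimal value by $\tilde f$.

Since $(n+V)\epsilon/(1-\epsilon)<1$, we have the following *sign rule*. If $z_0,\dots,z_m$ are integers and $|z_i|\le n+V$ for $i\ge1$, then $\sum_iz_i\epsilon^i$ has the sign of its first nonzero coefficient.

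For a spanning tree $\Gamma$ of the bipartite graph of sources and terminals, let $\mathbf x^\Gamma(y)$ be the solution of the perturbed supply and demand equations that vanishes outside $\Gamma$.

**LEMMA 3.1.** *The perturbed problem has the following properties.*

(i) *The tight arcs of any potential form a forest.*

(ii) *If $\emptyset\ne S\subsetneq M$ and $J\subset N$, then $\tilde s(S;y)=\tilde b(J)$ holds for at most one $y$, and for no integer $y$.*

(iii) *For any $\Gamma$ and $y$, the solution $\mathbf x^\Gamma(y)$ vanishes on at most one arc of $\Gamma$.*

*Proof.* (i) The alternating sum of costs around a cycle of tight arcs is zero. However, if source $i$ has neighbors $j\neq j'$ on the cycle, the coefficient of $\epsilon^i$ in this sum is $\pm(j-j')\neq0$.

(ii) Put $\epsilon(S)=\sum_{i\in S}\epsilon^i$. For integral $y$, the difference $\tilde s(S;y)-\tilde b(J)$ is an integer plus $\epsilon(S)$ or an integer minus $\epsilon(M\setminus S)$. Hence it is nonzero. Being affine in $y$, it has at most one root.

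(iii) Root $\Gamma$ at terminal $n$. If the subtree below an arc has source set $S$ and terminal set $J$, the flow on that arc is

$$\pm\big(a(S)-b(J)+\epsilon(S)+v(S)y\big). \tag{3.2}$$

This is nonzero if $S=\emptyset$, because demands are positive. It is also nonzero if $S\ne\emptyset$ and $v(S)=0$. Suppose it vanishes for two arcs, with sets $(S,J)$ and $(S',J')$. Eliminating $y$ gives

$$v(S')\big(a(S)-b(J)+\epsilon(S)\big)=v(S)\big(a(S')-b(J')+\epsilon(S')\big).$$

By the sign rule, $S=S'$ and then $b(J)=b(J')$. The two subtrees share a source, so one properly contains the other. Hence one of $J,J'$ properly contains the other, which contradicts $b(J)=b(J')$. □

### 3.2. A maximum principle for potentials

Number the pieces of $\tilde f$ from left to right. In the interior of the $k$th piece, choose a point $\eta_k$ that satisfies none of the equations in Lemma 3.1(ii). Let $\pi^k$ be an optimal potential at $\eta_k$.

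The support of an optimal solution at $\eta_k$ connects all nodes, since otherwise a component would give one of those equations. By Lemma 3.1(i), the tight arcs of $\pi^k$ therefore form a spanning tree $\Gamma_k$. Note also that $\pi^k-\pi^h$ is not a constant vector for $h\ne k$, because the slopes $\langle\mathbf v,\pi^k\rangle$ are distinct and $v(M)=0$.

A *skeleton* of $\Gamma_k$ is a tree $T$ on the node set $M$ such that the two ends of each edge have a common neighbor in $\Gamma_k$. Since $\Gamma_k$ is connected, a skeleton exists. For each of its edges $ir$ we have

$$\pi^k_i-\pi^k_r\in\{\tilde c_{ij}-\tilde c_{rj}\mid j\in N\}. \tag{3.3}$$

Given $T$ and a vector $\mathbf d\in\mathbb R^M$, a *peak* of $\mathbf d$ is a connected component, in $T$, of the set of nodes where $\mathbf d$ is largest. A *valley* of $\mathbf d$ is a peak of $-\mathbf d$. The next lemma adapts to skeletons a familiar comparison argument for optimal flows (see e.g. [7] for results of this type).

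**LEMMA 3.2.** *Let $h\ne k$, and let $T$ be a skeleton of both $\Gamma_h$ and $\Gamma_k$. Then every peak $S$ of $\pi^k-\pi^h$ satisfies $(k-h)\,v(S)>0$.*

*Proof.* Let $\Gamma$ be either of the two trees. We first show that if sources $i$ and $r$ are adjacent to terminal $j$ in $\Gamma$, then so is every node on the path from $i$ to $r$ in $T$. Each component of $\Gamma-j$ contains exactly one neighbor of $j$, and an edge of $T$ between different components joins two such neighbors. To visit any other node of a component, the path would have to pass twice through that component's neighbor of $j$. This is impossible.

Now let $\mathbf d=\pi^k-\pi^h$, with maximum $\Delta$. Let $J$ be the set of terminals adjacent to $S$ in $\Gamma_h$. Take $j\in J$, a neighbor $i\in S$ of $j$ in $\Gamma_h$, and any neighbor $r$ of $j$ in $\Gamma_k$. Then

$$\pi^k_r-\tilde c_{rj}\ \ge\ \pi^k_i-\tilde c_{ij}\ =\ \pi^h_i-\tilde c_{ij}+\Delta\ \ge\ \pi^h_r-\tilde c_{rj}+\Delta\ \ge\ \pi^k_r-\tilde c_{rj}.$$

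Equality holds throughout, so $i$ and $r$ are adjacent to $j$ in both trees. The same then holds for every node on the path between them in $T$. Hence $\mathbf d$ is constant on this path, and $r\in S$.

Thus $S$ ships only to $J$ at $\eta_h$, and $J$ receives only from $S$ at $\eta_k$. It follows that

$$\tilde s(S;\eta_h)\le\tilde b(J)\le\tilde s(S;\eta_k).$$

Since $\mathbf d$ is not constant, $S\ne M$, and both inequalities are strict by the choice of $\eta_h$ and $\eta_k$. Therefore $(\eta_k-\eta_h)v(S)>0$. □

### 3.3. Two encodings of a potential

By (3.3), a potential with a given skeleton is determined, up to a constant, by $m-1$ numbers with $n$ possible values each. We will show that $\kappa$ of these numbers are enough, provided their choice may depend on the potential. The classification below was suggested by the delta-system method [6], but uses none of its results.

**LEMMA 3.3.** *Let $T=(M,E)$ be a tree on $m$ nodes, and let $\mathbf v$ have $p\ge2$ nonzero components with $v(M)=0$. Suppose $\pi^1,\dots,\pi^q\in\mathbb R^M$ satisfy the following conditions.*

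(a) *For each edge $ir$, the difference $\pi^k_i-\pi^k_r$ takes at most $n$ values as $k$ varies.*

(b) *For $h\ne k$, every peak $S$ of $\pi^k-\pi^h$ satisfies $(k-h)\,v(S)>0$.*

*Then $q\le2^m(m-1)!\,n^\kappa$, where $\kappa$ is given by* (1.1).

*Proof.* Fix an order of the ends of each edge, and call the difference in (a) the *value* of index $k$ on that edge. By (b) and $v(M)=0$, no two indices have the same values on all edges.

*Orientation.* Deleting an edge splits $M$ into two sides with opposite $v$-sums. If these sums are nonzero, we orient the edge from the positive side to the negative side. For a connected set $S$, the number $v(S)$ is the sum, over the boundary edges of $S$, of the $v$-sum of the side containing $S$. Hence some edge leaves $S$ if $v(S)>0$, and some edge enters $S$ if $v(S)<0$.

*The two encodings.* We process pairs $(Y,Z)$, where $Z\subset E$ and $Y$ is a nonempty set of indices whose values agree on every edge outside $Z$. We start with $(\{1,\dots,q\},E)$. If $Z\neq\emptyset$, let $k=\max Y$ and label each $h\in Y$ as follows.

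- If $h$ and $k$ have the same value on some edge of $Z$, choose such an edge $e$ and give $h$ the label $(e,*)$. This case includes $h=k$.
- Otherwise $h<k$, and $\pi^k-\pi^h$ changes across exactly the edges of $Z$. Choose a valley $L$ of this vector. By (b), $v(L)<0$, so some edge $e$ enters $L$, and necessarily $e\in Z$. Label $h$ with $e$ and its value on $e$. We say that $h$ *records* $e$.

Partition $Y$ according to the labels, and continue with $(Y',Z\setminus\{e\})$ for each class $Y'$, where $e$ is the edge in its label. Each index receives a sequence of $m-1$ labels, which we call its *valley code*. Two indices with the same code agree on all edges, and so coincide.

The *peak code* is defined by a separate run of the same procedure. The only change is in the second case, where we choose a peak $U$ of $\pi^k-\pi^h$ and record an edge leaving $U$. Such an edge exists because $v(U)>0$.

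*Edges recorded twice.* Fix an index $h$. Let $E^-$ and $E^+$ be the sets of edges recorded in its valley code and its peak code. Say that an edge is *inside* a set if both its ends belong to the set.

Each $e\in E^-$ enters a valley $L_e$ chosen when $e$ was recorded. All edges recorded later were still in $Z$ at that moment, and the difference vector changed across them. The peaks $U_e$, $e\in E^+$, behave in the same way. Hence:

$$\begin{aligned}
&\text{no edge recorded at or after }e\text{ in the valley code is inside }L_e,\\
&\text{no edge recorded at or after }e\text{ in the peak code is inside }U_e.
\end{aligned}\tag{3.4}$$

Let $C=E^-\cap E^+$. We claim that every component of $T-C$ contains a node with $v_i\ne0$.

Suppose that $\mathbf v$ vanishes on a component $Q$. Then $Q\ne M$, so $Q$ has boundary edges. They all belong to $C$ and hence are oriented. Since $v(Q)=0$, at least one of them enters $Q$. Among those entering $Q$, let $e$ be the first recorded in the valley code.

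The valley $L_e$ contains the head of $e$, which is in $Q$. As $v(L_e)<0$, it is not contained in $Q$. Therefore the set $B$ of boundary edges of $Q$ inside $L_e$ is nonempty. By (3.4) and the choice of $e$, every edge of $B$ leaves $Q$.

Let $e'$ be the edge of $B$ recorded first in the peak code, and put $S=L_e\cap U_{e'}$. This set contains the tail of $e'$, which is in $Q$. It is connected, being an intersection of subtrees. By (3.4), no edge of $B$ is inside $U_{e'}$, so no boundary edge of $Q$ is inside $S$. Consequently $S\subset Q$ and $v(S)=0$.

On the other hand, $L_e$ is a valley of some $\pi^{k}-\pi^h$, and $U_{e'}$ is a peak of some $\pi^{k'}-\pi^h$. We have $k\ne k'$, since a peak and a valley of a nonconstant vector are disjoint. As $S\neq\emptyset$, the vector

$$\pi^{k'}-\pi^{k}=(\pi^{k'}-\pi^h)-(\pi^{k}-\pi^h)$$

is largest exactly where the first term is largest and the second is smallest. Any such node adjacent to $S$ belongs to both $U_{e'}$ and $L_e$. Thus $S$ is a peak of $\pi^{k'}-\pi^{k}$, and (b) gives $v(S)\ne0$. This contradiction proves the claim.

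*Counting.* The claim gives $|C|\le p-1$, and therefore

$$|E^-|+|E^+|\le(m-1)+(p-1).$$

Hence one of the two codes of $h$ records at most $\lfloor(m+p-2)/2\rfloor=\kappa$ edges. A code is specified by an ordering of $E$, the set of recorded edges, and the values on those edges. By (a), at most $(m-1)!\,2^{m-1}n^\kappa$ codes of each kind record at most $\kappa$ edges. The assertion follows. □

**THEOREM 3.4.** *Both $\tilde f$ and $f$ have at most $2^m(m-1)!\,m^{m-2}\,n^\kappa$ pieces. In particular, $q(\mathbf v,n)=O(n^\kappa)$, with a constant depending only on $m$.*

*Proof.* Choose a skeleton for each piece of $\tilde f$. There are $m^{m-2}$ trees on $M$. By (3.3) and Lemma 3.2, the potentials assigned to one tree, taken in their original order, satisfy the conditions of Lemma 3.3. This proves the bound for $\tilde f$.

Choose disjoint closed intervals in $[\ell,u]$ centered at the interior break points of $f$. On each, the value of $f$ at the center is strictly below the average of its values at the ends. The optimal value of a transportation problem is continuous in its data, so the same holds for $\tilde f$ when $\epsilon$ is small. Then $\tilde f$ has a break point in each interval, and hence at least as many pieces as $f$. □

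## 4. Solution Method for the Problem

For a general direction, an increase in $y$ changes the flow along a tree rather than along one path. We therefore trace $\tilde f$ by the parametric network simplex method [1], whose use for two factories is mentioned in [9]. The method is classical; Theorem 3.4 supplies the bound on its iterations.

### 4.1. Algorithm and its complexity

Take $\epsilon=1/(n+V+2)$. The tree $\Gamma$, the potential $\pi$ and the parameter $\eta$ below belong to the perturbed problem. The points $y_k$ belong to the original one.

**Algorithm LINE.**

*Phase I.* Solve the perturbed transportation problem at $\ell$. Let $\Gamma$ be the support of the solution and $\pi$ an optimal potential. Compute $f(\ell)$ and set

$$\eta=y_0=y^*=\ell,\qquad F^*=f(\ell)+g(\ell),\qquad k=1.$$

*Phase II.*

1° Increase $\eta$ until it reaches $u$ or $\mathbf x^\Gamma(\eta)$ drops to zero on an arc $(i,j)$ of $\Gamma$. In the first case let $y_k=u$. Otherwise, let $S$ and $J$ be the sources and terminals in the component of $\Gamma-(i,j)$ containing $i$, and let $y_k=(b(J)-a(S))/v(S)$.

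2° Let $\pi^\circ$ be a potential making the arcs of $\Gamma$ tight for the original costs, and put
$$f(y_k)=f(y_{k-1})+\langle\mathbf v,\pi^\circ\rangle(y_k-y_{k-1}).$$
If $f(y_k)+g(y_k)<F^*$, replace $F^*$ by this value and $y^*$ by $y_k$.

3° If $\eta=u$, output $y^*$ with an optimal solution of (TP($y^*$)) and stop.

4° Delete $(i,j)$ from $\Gamma$. Raise $\pi$ uniformly on $M\setminus S$ until an arc between $M\setminus S$ and $J$ becomes tight, and add this arc to $\Gamma$. Increase $k$ by one and go to 1°. □

**THEOREM 4.1.** *For fixed $m$, algorithm LINE finds a globally optimal solution of* (TP) *in $O(n^\kappa\log n)$ arithmetic operations and $O(n^\kappa)$ evaluations of $g$.*

*Proof.* By Lemma 3.1(i) and (ii), the initial $\Gamma$ is a spanning tree, consists of all tight arcs, and carries positive flows.

Consider step 4°. The flow on $(i,j)$ is $\tilde s(S;\eta)-\tilde b(J)$ and has decreased to zero. Hence $v(S)<0$ and $S\ne M$. Also $J\neq\emptyset$, because perturbed supplies are positive. Raising $\pi$ keeps the arcs of both components tight, and the amount raised is positive. By Lemma 3.1(i), the new tree again consists of all tight arcs.

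The entering arc has zero flow, which grows at the rate $-v(S)>0$. The other arcs have positive flow by Lemma 3.1(iii). Thus every iteration covers an interval of positive length on which $\Gamma$ is optimal, and the slope $\langle\mathbf v,\pi\rangle$ increases strictly between iterations. The number of iterations is the number of pieces of $\tilde f$, which is $O(n^\kappa)$ by Theorem 3.4.

We next return to the original data. Consider the reduced costs of the $k$th tree, its flows at both ends of the $k$th interval, and the length of that interval. All are nonnegative. After clearing denominators of the form $|v(S)|$, they become polynomials in $\epsilon$ covered by the sign rule; see (3.1) and (3.2). Their constant terms are therefore nonnegative. Hence $y_{k-1}\le y_k$, and the $k$th tree is optimal for (TP($y$)) throughout $[y_{k-1},y_k]$. This justifies step 2°. These intervals cover $[\ell,u]$ and $f+g$ is concave on each, so $y^*$ is globally optimal.

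It remains to count the operations. A transportation problem with $m$ sources and $n$ terminals can be solved in $O(m^2n(\log n+m\log m))$ operations [3]. This covers Phase I and the final step.

At most $m-1$ terminals are not leaves of $\Gamma$. We store the subtree formed by these terminals and the sources. For each source we also store the total original and perturbed demands of the leaves attached to it. Steps 1° and 2° then take constant time, and an exchange of arcs alters the status of at most two terminals.

For each ordered pair $(i',r)$ of sources, we keep the neighbors $j'$ of $i'$ in a balanced search tree with keys $\tilde c_{rj'}-\tilde c_{i'j'}$. After the deletion in step 4°, the amount to be raised is the minimum, over $i'\in S$ and $r\notin S$, of $\pi_{i'}-\pi_r$ plus the least key for $(i',r)$. An exchange needs $2(m-1)$ updates of the search trees. Each iteration thus takes $O(\log n)$ operations. □

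### 4.2. Numerical example

The following instance has direction $(1,1,-2)$ and $0\le y\le6$.

| source \ terminal | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | supply |
|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 20 | 20 | 3 | $y$ |
| 2 | 0 | 0 | 0 | 6 | 20 | $2+y$ |
| 3 | 20 | 20 | 0 | 0 | 0 | $12-2y$ |
| demand | 1 | 1 | 4 | 4 | 4 | 14 |

We have $f(0)=0$, and $f$ has six pieces:

| piece | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,6]$ |
|---|---|---|---|---|---|---|
| $(\pi_1,\pi_2)$, with $\pi_3=0$ | (1,0) | (2,0) | (3,1) | (3,2) | (7,6) | (8,6) |
| $f$ at the right end | 1 | 3 | 7 | 12 | 25 | 39 |

For $g(y)=36-y^2$, the total costs at $y=0,\dots,6$ are $36,36,35,34,32,36,39$. Hence $y^*=4$.

Terminals $t_1$ and $t_2$ are served by factory 2 at $y=0$ and $y=4$, and by factory 1 at $y=2$ and $y=6$. Factory 3 causes this oscillation by releasing its terminals to the other two in turn. The next section repeats this effect recursively.

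## 5. Instances Attaining the Bound

We build the instances as minimum cost flow problems and convert them at the end. A *network* is a directed graph, with parallel arcs allowed, in which each arc $j$ has a positive integral capacity $b_j$ and a nonnegative integral cost $\sigma_j$.

Given a direction $\mathbf v$ on the nodes, a *state* consists of an integer $y\ge0$, a flow $\mathbf z$ with $0\le z_j\le b_j$, and a potential $\pi$. The net outflow at each node $i$ must be $v_iy$, and each arc $j$ from $i$ to $r$ must satisfy

$$z_j>0\ \Rightarrow\ \pi_i-\pi_r\ge\sigma_j,\qquad z_j<b_j\ \Rightarrow\ \pi_i-\pi_r\le\sigma_j. \tag{5.1}$$

A *chain* is a sequence of states along which both $y$ and $\langle\mathbf v,\pi\rangle$ increase strictly.

### 5.1. Two ways of lengthening a chain

Let $K$, $R$ and $\omega$ be positive integers. A *bundle* of width $\omega$ from $i$ to $r$ consists of $K$ parallel arcs of capacity $\omega$, filled in order of cost. The costs are $0,2R,\dots,(2K-2)R$ in an *even* bundle and $R,3R,\dots,(2K-1)R$ in an *odd* bundle. For $k=0,\dots,K-1$, condition (5.1) holds

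- on an even bundle, if its flow lies in $[k\omega,(k+1)\omega]$ and $\pi_i-\pi_r=2kR$;
- on an odd bundle, if its flow equals $k\omega$ and $|\pi_i-\pi_r-2kR|\le R$.

In both lemmas below, we start from a network with direction $\mathbf v'$ and a chain of $G$ states $(y',\mathbf z',\pi')$. We take $R$ larger than all $|\pi'_i-\pi'_r|$ and all $|\langle\mathbf v',\pi'\rangle|$ in that chain. The new states retain $\mathbf z'$ and $\pi'$ on the old network. They are ordered first by $k$ and then by the old order.

**LEMMA 5.1.** *Suppose $v'_i\ge0$ for all nodes $i$ other than $t$, and let $\gamma$ be a positive integer. Add a node $t^+$, and put $v_t=\gamma$, $v_{t^+}=v'_t-\gamma$ and $v_i=v'_i$ elsewhere. Adding one bundle for each positive component of $\mathbf v$ yields a network with direction $\mathbf v$ and a chain of $KG$ states.*

*Proof.* Let $\mu=\gamma-v'_t\ge1$, and choose an integer $D$ larger than every $\mu y'$. Add an even bundle of width $\gamma D$ from $t$ to $t^+$. For each $i\ne t$ with $v_i>0$, add an odd bundle of width $v_iD$ from $i$ to $t^+$.

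For $k=0,\dots,K-1$ and each old state, set

$$y=kD+y',\qquad \pi_{t^+}=\pi'_t-2kR.$$

Send $k\gamma D+\mu y'$ through the even bundle and $kv_iD$ through the odd bundle at $i$. The net outflow is $v_iy$ at each old node $i\neq t$, and at $t$ it is

$$v'_ty'+k\gamma D+\mu y'=\gamma y.$$

The balance at $t^+$ follows by summation. Condition (5.1) holds by the choice of $D$ and $R$. Finally, $\langle\mathbf v,\pi\rangle=\langle\mathbf v',\pi'\rangle+2k\mu R$, so both $y$ and $\langle\mathbf v,\pi\rangle$ increase strictly. □

The second operation is the doubling step of Zadeh's construction [15], in the form used in [4, 5], with arcs replaced by bundles.

**LEMMA 5.2.** *Suppose the only nonzero components of $\mathbf v'$ are $v'_s=\gamma>0$ and $v'_t=-\gamma$. Add nodes $s^+$ and $t^+$, and put $v_{s^+}=\gamma$, $v_{t^+}=-\gamma$ and $v_i=0$ on all old nodes. Adding four bundles yields a network with direction $\mathbf v$ and a chain of $KG$ states.*

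*Proof.* Choose an integer $D$ larger than every $y'$. Add even bundles from $s^+$ to $s$ and from $t$ to $t^+$, and odd bundles from $s^+$ to $t$ and from $s$ to $t^+$. All four have width $\gamma D$.

For $k=0,\dots,K-1$ and each old state, set

$$y=2kD+y',\qquad\pi_{s^+}=\pi'_s+2kR,\qquad\pi_{t^+}=\pi'_t-2kR.$$

Send $\gamma(kD+y')$ through each even bundle and $\gamma kD$ through each odd bundle. The net outflow is zero at the old nodes, $\gamma y$ at $s^+$, and $-\gamma y$ at $t^+$. Condition (5.1) holds on all four bundles, and $\langle\mathbf v,\pi\rangle=\langle\mathbf v',\pi'\rangle+4k\gamma R$. Hence the new states form a chain. □

### 5.2. The lower bound

**THEOREM 5.3.** *Let $\mathbf v$ be any integral direction with $\alpha\ge1$ positive and $\beta\ge1$ negative components, so that $p=\alpha+\beta$. For $n\ge2m^2$,*

$$q(\mathbf v,n)\ \ge\ \frac12\Big(\big\lfloor n/m^2\big\rfloor^{\,\max\{\alpha,\beta\}+\lfloor(m-p)/2\rfloor}-1\Big).$$

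*Proof.* Replacing $y$ by $-y$ reverses the direction, so we may assume $\alpha\ge\beta$. Let $v_1,\dots,v_\alpha$ be the positive components, and put $w=m-p$ and $K=\lfloor n/m^2\rfloor$.

Start with one node, the zero direction and the single state $y=0$, $\pi=0$. Apply Lemma 5.1 with $\gamma=v_1$. Next apply Lemma 5.2 $\lfloor w/2\rfloor$ times. Then apply Lemma 5.1 with $\gamma=v_2,\dots,v_\alpha$ in turn. We obtain a chain of

$$G=K^{\alpha+\lfloor w/2\rfloor}$$

states, for a direction with the required positive components and a single negative node $t$.

Let $t$ represent one negative component of $\mathbf v$. For each other negative component $v_r$, add a node $r$ and an arc from $t$ to $r$ of cost zero and large capacity, carrying $|v_r|y$. If $w$ is odd, add an isolated node as well. Give all these nodes the potential $\pi_t$. This produces direction $\mathbf v$ without changing $y$ or $\langle\mathbf v,\pi\rangle$. The network has $m$ nodes, and the number of arcs is at most

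$$K\big(\alpha(\alpha+1)/2+2w\big)+\beta-1\le m^2K\le n.$$

We now apply the standard transformation to a transportation problem [1, 9]. Nodes become sources. An arc $j$ from $i$ to $r$ becomes a terminal with demand $b_j$ and costs $c_{ij}=\sigma_j$ and $c_{rj}=0$. Its cost from every other source is an integer $H$ exceeding all potential differences in the chain. Let $a_i$ be the total capacity entering node $i$, and let $\ell$ and $u$ be the first and last values of $y$.

Each state gives a feasible solution of (TP($y$)), namely $x_{ij}=z_j$ and $x_{rj}=b_j-z_j$. In particular, the supplies are nonnegative at $\ell$ and $u$, and hence between them. By (5.1) and the choice of $H$, this solution uses only tight arcs. Therefore $\langle\mathbf v,\pi\rangle$ is a subgradient of $f$ at $y$.

The $G$ states have distinct values of $y$ and distinct subgradients. If $f$ has $q$ pieces, at most one state lies in the interior of each piece, and at most $q+1$ lie at end points. Thus $G\le2q+1$. □

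**COROLLARY 5.4.** *Fix $m\ge p\ge2$, and let $\mathbf v$ have $p$ nonzero components, of which exactly one is positive or exactly one is negative. Then $q(\mathbf v,n)=\Theta(n^\kappa)$. The worst-case number of evaluations of $g$ needed to solve* (TP) *deterministically in direction $\mathbf v$ is also $\Theta(n^\kappa)$.*

*Proof.* Here $\max\{\alpha,\beta\}=p-1$. Combine Theorems 3.4 and 5.3 with Proposition 2.1. □

REMARKS. 1) Every direction with two or three factories satisfies the hypothesis of Corollary 5.4.

2) For fixed $\mathbf v$, each step of the construction enlarges the numbers by a factor $O(K)$. The data of these instances are therefore bounded by a polynomial in $n$.

3) The functions $g$ used in Proposition 2.1 come, up to a constant, from separable nondecreasing concave production costs. Charge one factory $i$ the amount $g((s_i-a_i)/v_i)$, and charge every factory a sufficiently large common unit price. The latter charges have a constant sum. □

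## 6. Concluding Remarks

Theorem 3.4 and Corollary 5.4 determine the worst-case order over all directions, for every fixed $m$ and $p$. For an individual direction with at least two components of each sign, our lower and upper exponents differ by $\min\{\alpha,\beta\}-1$. This gap does not depend on the number of warehouses.

Some directions do have a smaller exponent than $\kappa$. For $\mathbf v=(1,1,-1,-1)$, every skeleton has an edge joining factories of opposite signs. Fixing the value on this edge and contracting it preserves the conditions of Lemma 3.3, now with $m=3$ and $p=2$. Together with Theorem 5.3, this gives $q(\mathbf v,n)=\Theta(n^2)$, whereas $\kappa=3$. We do not know the exact exponent of every direction.

The constant in Theorem 3.4 grows rapidly with $m$, and we have not tried to reduce it. It arises only in the analysis, since algorithm LINE never enumerates skeletons or codes.
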